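# Controlled FDR Variable Selection via Averaged Knockoff Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian knockoff filters score each covariate by how often it loses to its knockoff. The classical knockoff guarantee rests on the independence of the null signs within one draw, and averaging over draws destroys this independence. In this paper, we ask how dependent the averaged scores can be. We consider Gaussian covariates with known precision matrix $\Omega$, and average over the generating distribution of the knockoffs. Let $\theta=\max_j s_j\Omega_{jj}$, where $s$ is the knockoff parameter. We show that if $\theta<1$, or if $s$ is the maximum-entropy choice, the number of small null scores obeys an upper tail bound of the same form as for independent $p$-values. This holds for every covariance matrix, response distribution and feature statistic. The Benjamini–Hochberg procedure at level $q$, applied to the scores, therefore has a finite-sample bound on its false discovery rate (FDR) that is free of the dimension. Its worst-case FDR is asymptotic to $(q/2)\log(1/q)$ as $q\to0$ for each $\theta<1$, and equals one for each $\theta>1$. We also obtain simultaneous bounds on the false discovery proportion and a rule with exact FDR control. The proofs combine a tournament inequality, an entropy bound on the cube of swaps and the Kadison–Singer partition theorem.

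## 1 Introduction

Variable selection with FDR control is usually based on $p$-values and on the procedure of Benjamini and Hochberg (1995), hereafter BH. Under arbitrary dependence among $p$ tests, its FDR can exceed the nominal level $q$ by a factor of order $\log p$ (Benjamini and Yekutieli, 2001; Guo and Rao, 2008). Dimension-free bounds require assumptions. Su (2018) obtains $q+q\log(1/q)$ under positive regression dependence within the nulls, and Shang and Guo (2026) treat Gaussian statistics with decaying correlations. Even two-sided Gaussian tests can exceed the nominal level (Dobriban, 2026).

Such assumptions are hard to verify in the model-X framework of Candès et al. (2018), where statistics may come from any learning algorithm. The conditional randomization test (CRT) gives valid $p$-values with unknown dependence. The guarantees of Li and Candès (2021) for selection with these $p$-values assume near independence or exchangeability, or pay a factor $\log p$.

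The knockoff filter (Barber and Candès, 2015) needs no such assumption, but its model-X version depends on a single random draw. Ren and Barber (2024) remove this randomness through e-values, with exact FDR control. Like knockoff+, their rule makes either no discoveries or at least $1/q$. Conditional calibration can lift this restriction through further resampling for each hypothesis (Fithian and Lei, 2022; Lee and Ren, 2024).

Gu and Yin (2021) and Focardi-Olmi, Gottard, Guindani and Vannucci (2024) instead treat the knockoffs as latent. Given antisymmetric statistics $W_j$ and data $D$, they rank the covariates by

$$1-\mathbb P[W_j>0\mid D]+\mathbb P[W_j<0\mid D].\tag{1}$$

Focardi-Olmi et al. generate the knockoffs from a latent Gaussian layer whose covariance inherits the covariate graph. They argue that (1), as a bound on the posterior null probability, is insensitive to dependence among the covariates. This suggests a frequentist question: *how dependent can the null scores be, once the latent layer is averaged out?*

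In this work, we answer the question when the layer is averaged over its generating distribution, without feedback from the response. Section 3.2 shows that some such restriction is needed. We find that small null scores cannot cluster much more than independent $p$-values do. The loss is governed by one integer $m$, determined by the covariance of the latent layer. It equals one for maximum-entropy knockoffs, and it is bounded in terms of $\theta$ alone when $\theta<1$. BH on the scores then satisfies

$$\mathrm{FDR}\le \frac q2\log\frac mq+5q .$$

The constant $1/2$ and the threshold $\theta=1$ are both sharp.

To our knowledge, this is the first dimension-free bound for BH on model-X $p$-values that allows both an arbitrary Gaussian covariance and an arbitrary statistic. No such bound holds for the CRT, even with independent covariates. Our contribution concerns the joint law of the scores. The bound for a single score is a form of the tournament inequality of Landau (1953) and Moon (1963), and is related to the factor two for posterior predictive $p$-values (Meng, 1994).

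Section 2 defines the scores and proves the upper bounds. Section 3 gives matching examples and comparisons, and Section 4 concludes.

## 2 Methods

Let $X$ be an $n\times p$ matrix with columns $X_j$ and independent $N(0,\Sigma)$ rows, where $\Omega=\Sigma^{-1}$ is known. The law of the response $Y$ given $X$ is arbitrary, and $D=(X,Y)$. Let $\mathcal H_0=\{j:Y\perp X_j\mid X_{-j}\}$, and assume $p_0=|\mathcal H_0|\ge1$. For a selected set $\mathcal S$, put $\mathrm{FDP}(\mathcal S)=|\mathcal S\cap\mathcal H_0|/(|\mathcal S|\vee1)$. The FDR is its expectation.

### 2.1 A review of Gaussian knockoffs

Let $S=\mathrm{diag}(s)$, with $s_j>0$, be such that $A=2S-S\Omega S$ is positive definite. The knockoffs are

$$\widetilde X=X(I-\Omega S)+U,\tag{2}$$

where the latent layer $U$ has independent $N(0,A)$ rows and is independent of $D$.

Let $\pi_B$ be the map that exchanges $X_j$ and $\widetilde X_j$ for all $j\in B$, and write $\pi_j=\pi_{\{j\}}$. For $B\subseteq\mathcal H_0$, the map $\pi_B$ preserves the law of $(X,\widetilde X,Y)$ (Candès et al., 2018).

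### 2.2 Constructing the scores

A *sign statistic* is a family of measurable functions $h_j(X,\widetilde X,Y)\in[-1,1]$ such that

$$h_j\circ\pi_j=-h_j,\qquad h_j\circ\pi_k=h_j\quad(k\ne j).$$

One example is $h_j=\mathrm{sign}(W_j)$ for any knockoff statistic $W$. Another is the posterior mean of $\mathrm{sign}(|\beta_j|-|\widetilde\beta_j|)$ in a regression of $Y$ on $(X,\widetilde X)$ with a swap-invariant prior. The *score* of covariate $j$ is

$$u_j=1-\mathbb E[h_j\mid D]\in[0,2],$$

where the expectation is over (2). In the Bayesian example, this is (1) with the feedback from $Y$ to $U$ cut, in the sense of Plummer (2015).

#### 2.2.1 Admissible partitions of the covariates

Call a set $M\subseteq\{1,\dots,p\}$ *admissible* if

$$s_j\,[(A_{MM})^{-1}]_{jj}\le1\qquad\text{for all }j\in M.\tag{3}$$

Let $m$ be the least number of admissible sets that partition $\{1,\dots,p\}$, with $m=\infty$ if there is no such partition. The partition is used only in the proofs.

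To interpret (3), consider one row $(x,\widetilde x_M)$. Up to a constant, minus twice its log density is

$$x^T\Omega x+r^T(A_{MM})^{-1}r,\qquad r=\widetilde x_M-[(I-S\Omega)x]_M .$$

Since $(I-S\Omega)_{MM}=A_{MM}S_{MM}^{-1}-I$, the precision entry linking $x_j$ and $\widetilde x_j$ is $[(A_{MM})^{-1}]_{jj}-1/s_j$. Thus (3) says that $x_j$ and $\widetilde x_j$ have nonnegative correlation given $(x_{-j},\widetilde x_{M\setminus j})$.

**Proposition 1.** *Let $\theta=\max_js_j\Omega_{jj}$.*

1. *If $s$ maximizes $\det A$, then $m=1$. This is the maximum-entropy choice of Gimenez and Zou (2019) and Spector and Janson (2022).*
2. *If $\theta\le1$, then $m$ is at most the chromatic number of the graph with edges $\{j\ne k:\Omega_{jk}\neq0\}$.*
3. *If $\theta<1$, then $m\le\lceil 2/(1-\sqrt\theta)^2\rceil$ for every $\Sigma$.*

*Proof.* From $A=S\Omega(2\Sigma-S)$ we get

$$A^{-1}=\tfrac12\{S^{-1}+(2\Sigma-S)^{-1}\}.$$

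The maximizer of $\det A$ is an interior maximizer of $\sum_j\log s_j+\log\det(2\Sigma-S)$. It therefore satisfies $[(2\Sigma-S)^{-1}]_{jj}=1/s_j$. Hence $s_j[A^{-1}]_{jj}=1$, which proves part 1.

Put $\Theta=S^{1/2}\Omega S^{1/2}$. Then $A=S^{1/2}(2I-\Theta)S^{1/2}$, so $0\prec\Theta\prec2I$. The left side of (3) equals $[(2I-\Theta_{MM})^{-1}]_{jj}$, so $M$ is admissible whenever $\|\Theta_{MM}\|\le1$. On a color class, $\Theta_{MM}$ is diagonal with entries at most $\theta$. This proves part 2.

For part 3 we use Corollary 1.5 of Marcus, Spielman and Srivastava (2015). It states that if finitely many vectors satisfy $\sum_iz_iz_i^*=I$ and $\|z_i\|^2\le\delta$, then, for each integer $r\ge1$, they can be split into $r$ classes with $\|\sum z_iz_i^*\|\le(r^{-1/2}+\delta^{1/2})^2$ in each class.

The columns of $(\Theta/2)^{1/2}$ have squared norms at most $\theta/2$, and their outer products sum to $\Theta/2\prec I$. Add finitely many vectors of squared norm at most $\theta/2$ to bring the sum to $I$. Apply the corollary and discard the added vectors. Each class $M$ then satisfies

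$$\|\Theta_{MM}\|\le\big(\sqrt{2/r}+\sqrt\theta\big)^2,$$

which is at most one when $r\ge2/(1-\sqrt\theta)^2$. ∎

#### 2.2.2 Joint distribution of the null scores

For $t>0$, define

$$\phi_t(u)=(2-u/t)_+,\qquad N(t)=\sum_{j\in\mathcal H_0}\phi_t(u_j),\qquad V(t)=\#\{j\in\mathcal H_0:u_j\le t\}.$$

Note that $V(t)\le N(t)$. The next proposition is our main result.

**Proposition 2.** *Suppose $m<\infty$. For every sign statistic and all $t,k>0$:*

1. *$\mathbb P[u_j\le t]\le\mathbb E\phi_t(u_j)\le t$ for each $j\in\mathcal H_0$;*
2. *$\mathbb E\big[(N(t)-p_0t)_+^2\big]\le16\,m\,p_0t$;*
3. *$\displaystyle \mathbb P[N(t)\ge k]\le\exp\Big\{-\frac{(\sqrt k-\sqrt{p_0t})_+^2}{16m}\Big\}.$*

For the number of independent uniform $p$-values below $t$, the Chernoff bound gives part 3 with $1$ in place of $16m$. The centering $p_0t$ cannot be lowered. Indeed, if $\Sigma=S=I$, $Y\neq0$ and $W_j=Y^T(X_j-\widetilde X_j)$, the null scores are independent and uniform on $[0,2]$, so $\mathbb EN(t)=p_0t$ for $t\le1$.

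We first prove a weighted form of Landau's inequality. Its error term is small when the weight changes little between the two competitors.

**Lemma 1.** *Let $(\xi,\xi',h)$ have the same law as $(\xi',\xi,-h)$, with $|h|\le1$. Suppose that $\mathbb E[a(\xi)a(\xi')]\ge0$ for every bounded measurable $a$. Put $v(\xi)=1-\mathbb E[h\mid\xi]$. Then, for every bounded measurable $g\ge0$ and $t>0$,*

$$\mathbb E\big[g(\xi)\phi_t(v(\xi))\big]\le t\,\mathbb Eg(\xi)+2\,\mathbb E\big[\mathbb 1\{v(\xi)<2t\}\,(g(\xi)-g(\xi'))_+\big].$$

*Proof.* Fix $z\ge0$. Let $c=\mathbb 1\{g(\xi)>z\}$ and $b=c\,\mathbb 1\{v(\xi)<2t\}$, and define $c',b'$ in the same way from $\xi'$. Since $1-h\ge0$ and $\mathbb E[bb'h]=0$,

$$\mathbb E[b\,v(\xi)]=\mathbb E[b(1-h)]\ge\mathbb E[bb'(1-h)]=\mathbb E[bb'].$$

The positivity assumption gives $\mathbb E[(b-tc)(b'-tc')]\ge0$. Therefore

$$\mathbb E[bb']\ge2t\,\mathbb E[bc']-t^2\,\mathbb E[cc']\ge2t\,\mathbb Eb-2t\,\mathbb E[b(1-c')]-t^2\,\mathbb Ec .$$

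Combining the two displays and dividing by $t$,

$$\mathbb E[c\,\phi_t(v(\xi))]\le t\,\mathbb Ec+2\,\mathbb E[\mathbb 1\{v(\xi)<2t\}\,c(1-c')].$$

Integrate over $z\ge0$, using $\int c\,dz=g(\xi)$ and $\int c(1-c')\,dz=(g(\xi)-g(\xi'))_+$. ∎

*Proof of Proposition 2.* We test $N(t)$ against a bounded weight $f=f(D)\ge0$.

*Step 1: intermediate scores.* Fix a set $M$ of an admissible partition, and let $J=M\cap\mathcal H_0$. For $j\in J$, put

$$C_j=(X_{-j},\widetilde X_{M\setminus j},Y),\qquad \xi_j=(X_j,C_j),\qquad\xi_j'=(\widetilde X_j,C_j),\qquad v_j=1-\mathbb E[h_j\mid\xi_j].$$

Applying $\pi_j$ shows that $(\xi_j,\xi'_j,h_j)$ has the symmetry required in Lemma 1.

Since $j$ is null, $Y\perp(X_j,\widetilde X)\mid X_{-j}$. Given $C_j$, the rows of $(X_j,\widetilde X_j)$ are therefore independent exchangeable Gaussian pairs. By (3), their correlation is nonnegative. So $X_j$ and $\widetilde X_j$ can be represented as independent and identically distributed given $C_j$ and one further Gaussian vector. This gives the positivity required in Lemma 1.

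Since $\xi_j$ determines $D$, we have $u_j=\mathbb E[v_j\mid D]$. Moreover, $v_j\circ\pi_k=v_j$ almost surely for $k\in J\setminus\{j\}$, because $\pi_k$ preserves the law, fixes $h_j$ and only permutes coordinates of $\xi_j$.

*Step 2: averaging the weight over swaps.* Define

$$g_j=2^{1-|J|}\sum_{B\subseteq J\setminus\{j\}}f\circ\pi_B,\qquad g_j'=g_j\circ\pi_j .$$

Because $f$ depends only on $D$, the variable $g_j$ is a function of $\xi_j$, and $g_j'$ is the same function of $\xi_j'$. By the invariance of $v_j$, we have $\mathbb E[f\psi(v_j)]=\mathbb E[g_j\psi(v_j)]$ for every bounded $\psi$. Jensen's inequality and Lemma 1 give

$$\mathbb E[f\phi_t(u_j)]\le\mathbb E[f\phi_t(v_j)]\le t\,\mathbb Ef+2\,\mathbb E\big[\mathbb 1\{v_j<2t\}(g_j-g_j')_+\big].\tag{4}$$

Taking $f=1$ proves part 1. It also gives $\mathbb P[v_j<2t]\le\mathbb E\phi_{2t}(v_j)\le2t$.

*Step 3: the second moment.* Put $w=2^{-|J|}\sum_{B\subseteq J}f\circ\pi_B$ and $d_j=(g_j-g_j')/2$, so that $g_j=w+d_j$. At each sample point, $w$ is the mean of the function $B\mapsto f\circ\pi_B$ on the cube of subsets of $J$, and the $d_j$ are its first-order Fourier coefficients. The swap $\pi_j$ fixes $w$ and negates $d_j$. By Bessel's inequality,

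$$\sum_{j\in J}\mathbb E(g_j-g_j')_+^2=2\sum_{j\in J}\mathbb Ed_j^2\le2\,\mathbb Ef^2 .$$

Sum (4) over the nulls in all $m$ sets and apply the Cauchy–Schwarz inequality:

$$\mathbb E[f\,(N(t)-p_0t)]\le2\sqrt{2p_0t}\,\sqrt{2m\,\mathbb Ef^2}.$$

Taking $f=(N(t)-p_0t)_+$ proves part 2.

*Step 4: entropy.* We condition on the event of interest, as in Marton (1986), and use the entropy bound for first-order Fourier coefficients of Impagliazzo, Moore and Russell (2014). Let $E$ be an event determined by $D$ with $\mathbb P[E]>0$. Put

$$f=\mathbb 1_E/\mathbb P[E],\qquad \ell=\mathbb E[f\log f]=\log(1/\mathbb P[E]).$$

Where $w>0$, the numbers $2^{-|J|}(f\circ\pi_B)/w$ form a probability distribution on the cube. Its $j$-th marginal has probabilities $(1\pm d_j/w)/2$. Its relative entropy from the uniform distribution is at least the sum of the marginal relative entropies. Pinsker's inequality then gives

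$$\frac12\sum_{j\in J}\frac{d_j^2}{w}\le2^{-|J|}\sum_{B\subseteq J}(f\circ\pi_B)\log\frac{f\circ\pi_B}{w}.$$

The right side has expectation $\ell-\mathbb E[w\log w]\le\ell$, because $\mathbb Ew=1$. Also $g_j\ge w$ when $d_j>0$. With the convention $0/0=0$, we obtain

$$\sum_{j\in J}\mathbb E\frac{(g_j-g'_j)_+^2}{g_j}\le2\sum_{j\in J}\mathbb E\frac{d_j^2}{w}\le4\ell.\tag{5}$$

*Step 5: a recursion in $t$.* Keep this $f$, and put $L(t)=\sum_{j\in\mathcal H_0}\mathbb E[f\phi_t(v_j)]\le2p_0$. Since $\mathbb 1\{v<2t\}\le\phi_{2t}(v)$,

$$\sum_{j\in\mathcal H_0}\mathbb E[g_j\mathbb 1\{v_j<2t\}]\le L(2t).$$

Thus (4), (5) and the Cauchy–Schwarz inequality give, for all $t>0$,

$$L(t)\le p_0t+c\sqrt{L(2t)},\qquad c=4\sqrt{m\ell}.$$

Let $\kappa=\sup_{t>0}\{\sqrt{L(t)}-\sqrt{p_0t}\}$, which is finite. If $\kappa>c$, then for all $t$,

$$L(t)\le p_0t+c\sqrt{2p_0t}+c\kappa\le(\sqrt{p_0t}+\sqrt{c\kappa})^2 .$$

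This gives $\kappa\le\sqrt{c\kappa}<\kappa$, a contradiction. Hence $\kappa\le c$.

Finally, fix $t$ and take $E=\{N(t)\ge k\}$, which we may assume has positive probability. Then $k\le\mathbb E[fN(t)]\le L(t)$. Therefore $\sqrt k\le\sqrt{p_0t}+4\sqrt{m\ell}$, which is part 3. ∎

### 2.3 Controlling the false discovery rate

The Bayesian filters select the largest set whose mean score is at most $q$. In the uniform example after Proposition 2, under the global null, this rule has FDR tending to one as $p\to\infty$. We therefore use the BH thresholds.

Following Su (2018), call a possibly randomized selection $\widehat{\mathcal S}$ *compliant at level $q$* if $u_j\le q|\widehat{\mathcal S}|/p$ for all $j\in\widehat{\mathcal S}$. BH returns the largest compliant set.

**Proposition 3.** *Suppose $m<\infty$, and let $q,\delta\in(0,1)$.*

1. *Every selection that is compliant at level $q$ satisfies*
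$$\mathrm{FDR}\le\frac q2\log\frac mq+5q .$$
2. *With probability at least $1-\delta$, simultaneously for all nonempty $\mathcal S$, with $r=|\mathcal S|$,*
$$\sqrt{\mathrm{FDP}(\mathcal S)}\le\sqrt{\frac{p_0\max_{j\in\mathcal S}u_j}{r}}+4\sqrt{\frac{m\log\{r(r+1)/\delta\}}{r}} .$$

*Proof.* Let $Z(t)=N(t)/(pt)$. By Proposition 2,

$$\mathbb EZ(t)\le1,\qquad\mathbb E(Z(t)-1)_+\le4\sqrt{m/(pt)} .$$

For $x\ge1/2$ we have $N(xt)\ge(2-1/x)V(t)$. Hence, for $1/2\le x_0<x_1$,

$$\frac{V(t)}{pt}\int_{x_0}^{x_1}\Big(\frac2{x^2}-\frac1{x^3}\Big)dx\le\int_{x_0t}^{x_1t}Z(z)\frac{dz}z .\tag{6}$$

Put $b=64m/p$ and $\Lambda=\sup_{t\ge b}V(t)/(pt)$. For $x_0=3/4$ and $x_1=3$, the integral on the left of (6) is $7/6$. Therefore

$$\mathbb E\Lambda\le\frac67\Big\{\log4+\int_{3b/4}^\infty\mathbb E(Z(z)-1)_+\frac{dz}z\Big\}\le\frac67\Big(\log4+\frac8{\sqrt{48}}\Big)<2.2 .$$

For $q/p\le t<b$, take $x_0=1/2$ and $x_1=b/t$. The integral on the left of (6) is then at least $2-2t/b$. Since $V(t)/(pb)\le\Lambda$,

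$$\frac{V(t)}{pt}\le\frac12\int_{q/(2p)}^bZ(z)\frac{dz}z+\Lambda .$$

This inequality also holds for $t\ge b$. A nonempty compliant set has $\mathrm{FDP}\le qV(t)/(pt)$ at $t=q|\widehat{\mathcal S}|/p\ge q/p$. Taking expectations,

$$\mathrm{FDR}\le\frac q2\log\frac{128m}q+2.2q\le\frac q2\log\frac mq+5q .$$

For part 2, put $y_k=4\sqrt{m\log\{k(k+1)/\delta\}}$. Suppose some $k$ nulls have mean score $\bar u$ with $\sqrt k>\sqrt{p_0\bar u}+y_k$. Then $\sqrt k>y_k$ and $\bar u<t_k:=(\sqrt k-y_k)^2/p_0$, so $N(t_k)\ge k$. By Proposition 2, this has probability at most $\delta/\{k(k+1)\}$.

Summing over $k$, with probability at least $1-\delta$ every nonempty set of nulls satisfies $\sqrt k\le\sqrt{p_0\bar u}+y_k$. Apply this to $\mathcal S\cap\mathcal H_0$, use $k\le r$, and divide by $\sqrt r$. ∎

By part 2, for bounded $m$ the FDP of BH is at most $qp_0/p+o_{\mathbb P}(1)$ whenever the number of discoveries tends to infinity in probability. The logarithmic factor in part 1 thus comes only from short lists of discoveries.

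The two parts also give exact control. Fix $0<\varepsilon<q/2$, and choose $q_0\in(0,1)$ with $\frac{q_0}2\log(m/q_0)+5q_0\le\varepsilon$. Select a largest set $\widehat{\mathcal S}$ whose scores are all at most $t^*_{|\widehat{\mathcal S}|}$, where

$$t^*_r=\frac1p\max\Big\{q_0r,\ \Big(\sqrt{(q-2\varepsilon)r}-4\sqrt{m\log\{r(r+1)/\varepsilon\}}\Big)_+^2\Big\}.$$

Outcomes on which the first term attains the maximum contribute at most $\varepsilon$ to the FDR, by part 1. On the other outcomes, part 2 gives $\mathrm{FDP}\le q-2\varepsilon$ outside an event of probability $\varepsilon$. Hence $\mathrm{FDR}\le q$. This rule can make a single discovery, and $pt^*_r/r\to q-2\varepsilon$ as $r\to\infty$.

In practice, $u_j$ is estimated by the mean $\widehat u_j$ of $1-h_j$ over $T$ independent draws of $U$, each of which serves all $p$ covariates. The Chernoff bound gives $\mathbb P[\widehat u_j<u_j-\eta\sqrt{u_j}\mid D]\le e^{-T\eta^2/4}$. So, with probability at least $1-\delta$,

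$$u_j\le\Big(\sqrt{\widehat u_j}+2\sqrt{\log(p/\delta)/T}\Big)^2\qquad\text{for all }j .$$

Using these upper limits in place of the scores adds at most $\delta$ to each FDR bound.

## 3 Worst-case study

### 3.1 Sharpness

Let $F(\theta,q)$ be the supremum of the FDR of BH at level $q$, applied to the scores. The supremum is over all $n$, $p$, $\Sigma$, response laws, sign statistics and feasible $s$ with $\max_js_j\Omega_{jj}\le\theta$.

**Proposition 4.** *For each $\theta\in(0,1)$,*

$$F(\theta,q)\sim\frac q2\log\frac1q\qquad\text{as }q\to0 .$$

*The same holds for the supremum over maximum-entropy knockoffs. For each $\theta>1$ and $q\in(0,1)$, $F(\theta,q)=1$.*

*Proof.* The upper bounds follow from Propositions 1 and 3. The lower bounds come from two scenarios.

*Scenario 1: $0<\theta\le1$.* We adapt the adversary of Su (2018), in which the non-null $p$-values react to the null ones. Here the reaction must be invariant under null swaps.

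Take $n=1$, $\Sigma=I$ and $s_j=\theta$. For $\theta=1$, this is the maximum-entropy choice. Let $q<1/2$ and $a=q/p$, and fix an integer $K$ with $2\le K\le1/q$. Put $Y=X_1+\dots+X_{K-1}$, so that the nulls are the indices $j\ge K$.

Let $\zeta_j$ and $\widetilde\zeta_j$ be twice the fractional parts of $X_j/\epsilon$ and $\widetilde X_j/\epsilon$. For $j\ge K$, set $h_j=\mathrm{sign}(\widetilde\zeta_j-\zeta_j)$. For $k<K$, set $h_k=(I_k-\widetilde I_k)O_k$, where:

- $I_k$ indicates that $Y$ is a sum of one member from each of the first $K-1$ pairs, with $X_k$ taken from pair $k$;
- $\widetilde I_k$ is the same indicator with $\widetilde X_k$ taken from pair $k$;
- $O_k$ indicates that some $\zeta_j$ or $\widetilde\zeta_j$ with $j\ge K$ lies in $(ka,Ka)$.

This is a sign statistic, and $I_k-\widetilde I_k=1$ almost surely.

Fix $p$ and let $\epsilon\to0$. A wrapped normal density with diverging variance tends to the uniform density, uniformly in its argument and its mean. Hence the $\zeta_j$ tend in total variation to independent uniforms on $[0,2]$. So do the $\widetilde\zeta_j$ given $D$, uniformly in $D$. In particular, $u_j-\zeta_j\to0$ uniformly for $j\ge K$.

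For $1\le r\le K$, let $E_r$ be the event that exactly one null has $\zeta_j\le Ka$, and that this value lies in $((r-1)a,ra)$. These events are disjoint. On $E_r$, we have $u_k=0$ for $k<r$. For $r\le k<K$, only a knockoff can make $O_k=1$, so

$$u_k\ge1-pKa/2-o(1)\ge1/2-o(1)>q .$$

Thus on $E_r$, apart from an event of vanishing probability, BH selects exactly $r-1$ non-nulls and at least one null. Its FDP is then at least $1/r$.

As $\epsilon\to0$, $\mathbb P[E_r]$ tends to $p_0(a/2)(1-Ka/2)^{p_0-1}$. This tends to $(q/2)e^{-Kq/2}$ as $p\to\infty$. The supremum of the FDR is therefore at least

$$\frac q2\,e^{-Kq/2}\sum_{r=1}^K\frac1r .$$

For small $q$, the choice $K=\lfloor1/\{q\log(1/q)\}\rfloor$ gives $(1-o(1))(q/2)\log(1/q)$.

*Scenario 2: $\theta>1$.* Let $\Sigma$ consist of $p/2$ diagonal blocks of size two, each with unit variances and correlation $\rho\in(0,1/2)$. The choice $s_j=1$ is feasible, and $\theta':=s_j\Omega_{jj}=1/(1-\rho^2)$ lies in $(1,\theta]$ for small $\rho$.

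Let $Y$ be standard Gaussian and independent of $X$, and take $h_j=\mathrm{sign}\{Y^T(X_j-\widetilde X_j)\}$. By (2), $X_j-\widetilde X_j=s_j(X\Omega)_j-U_j$, and $A_{jj}=s_j(2-\theta')$. Hence

$$u_j=2\Phi\Big(-\sqrt{\frac{\theta'}{2-\theta'}}\;G_j\Big),\qquad G_j=\frac{Y^T(X\Omega)_j}{\|Y\|\sqrt{\Omega_{jj}}}\sim N(0,1).$$

The $G_j$ are independent across blocks. The Gaussian tail gives

$$\mathbb P[u_j\le q/p]=p^{-(2-\theta')/\theta'+o(1)},$$

which is of larger order than $1/p$. BH therefore makes a selection with probability tending to one, although every covariate is null. ∎

In Scenario 2, each covariate is uncorrelated with its knockoff. The usual rule of minimizing this correlation, also adopted by Focardi-Olmi et al. (2024), can thus fall on the wrong side of the threshold.

### 3.2 Comparisons

*Conditional randomization.* Let $\Sigma=I$, let $Y$ be independent of $X$, and let $Q$ be the fractional part of $\sum_k\Phi(X_{1k})$. For every $j$, the variable $Q$ is uniform given $(X_{-j},Y)$. Any law on $[0,1]^p$ with uniform marginals is the law of $(c_1(Q),\dots,c_p(Q))$ for some measurable functions $c_j$. The exact CRT $p$-value of the statistic $-c_j(Q)$ is $c_j(Q)$.

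CRT $p$-values can therefore have any copula. In particular, BH can attain the bound $\min\{1,q\sum_{k\le p}1/k\}$, which is sharp under arbitrary dependence (Guo and Rao, 2008). For the same covariates, maximum-entropy knockoffs give $m=1$. The gain comes from the invariance of $h_j$ under swaps of the *other* covariates, used in Step 2.

*Posterior feedback.* If $U$ is updated from the response, as in Focardi-Olmi et al. (2024), the score (1) need not be a $p$-value even when $m=1$.

Take $p=4$ and a known equicorrelation matrix $\Sigma\ne I$. Choose a common $s$ so small that $\Gamma=I-s\Omega\succ0$, which gives $m=1$. Let $\gamma_0$ and $\gamma_1$ be the diagonal and off-diagonal entries of $\Gamma$, so that $\gamma_0>|\gamma_1|>0$. Generate $Y\mid X\sim N(X\alpha,\tau^2I)$, with $\tau^2>A_{11}$ and

$$\alpha=\Gamma e_1-\gamma_1e_4=(\gamma_0,\gamma_1,\gamma_1,0)^T .$$

Their model writes $\alpha=\beta+\Gamma\widetilde\beta$ and $\tau^2=\sigma^2+\widetilde\beta^TA\widetilde\beta$, with $\beta_j\widetilde\beta_j=0$. The vector $\beta+\Gamma\widetilde\beta$ is constant outside the indices in use. So a representation of $\alpha$ with at most two indices must use $\{1,4\}$. Checking the four configurations on these indices leaves only $\widetilde\beta=e_1$, $\beta=-\gamma_1e_4$.

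Each configuration is a Gaussian linear model, of full rank because $\Gamma\succ0$. Under their normal–inverse-gamma prior, its coefficients and $\tau^2$ have a bounded density. For the configuration just found, this density is positive and continuous at the truth. By the Laplace approximation (Schwarz, 1978), every other configuration has Bayes factor $O_{\mathbb P}(n^{-1/2})$ against it, being either larger or misspecified.

With $W_j=|\beta_j|-|\widetilde\beta_j|$, the score (1) of the null covariate $X_4$ therefore tends to zero in probability. This does not contradict Bayesian FDR control, which averages over the prior.

## 4 Concluding remarks

Averaging knockoff signs preserves much of their independence. For $\theta<1$, and for maximum-entropy knockoffs, the scores are $p$-values whose null counts have dimension-free upper tails for every statistic. The factor $\log p$ required under arbitrary dependence is replaced by a factor asymptotic to $\frac12\log(1/q)$.

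Propositions 2 and 3 use Gaussianity only to verify the positivity assumption of Lemma 1. They hold with $m=1$ for any valid knockoffs such that $X_j$ and $\widetilde X_j$ are conditionally independent given all other columns.

Three limitations remain. At the boundary $\theta=1$, our general bound involves the chromatic number of the covariate graph, and we do not know whether this is necessary. The numerical constants are not optimized, and the FDR bound improves on the Benjamini–Yekutieli bound only for large $p$. Finally, we have taken $\Omega$ as known, so the results do not cover a graph estimated from the same data.
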